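# Positive real singular values, pole/zero interlacing and relative error model reduction of passive MIMO systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strictly passive system is to be replaced by one of order $r$ that absorbs the same energy from every input, up to a relative error. The classical bounds on this error involve the sum of the discarded positive real singular values $\sigma_i$. This paper proves that the error can be made at most $\frac{c}{r}\sum_{i>r/2}\sigma_i$. The constant $c$ is absolute: it does not depend on the order, the number of ports or the dynamic range. The same bound holds for the relative error of a minimum phase spectral factor.

We also prove a lower bound for symmetric state-space systems. It shows that every SISO system with zeros interlacing poles (ZIP) is a worst case among all MIMO systems having its singular values, up to an absolute constant and a doubling of the order. For symmetric MIMO systems we further give a structure-preserving reduction whose error bound is explicit in the poles and zeros and has the best possible constant.

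**Index Terms:** positive real balancing, relative error, model order reduction, zeros interlacing poles (ZIP), spectral zeros, symmetric state-space systems.

## 1. Introduction

Let $G$ be a stable, strictly passive $m\times m$ transfer matrix, and let $\Phi(\omega)=G(j\omega)+G(j\omega)^*$ be its Popov function. A second system, with Popov function $\Psi$, has *relative error* at most $\varepsilon$ if
$$(1-\varepsilon)\Phi(\omega)\le\Psi(\omega)\le(1+\varepsilon)\Phi(\omega)\quad\text{for all }\omega. \tag{1}$$
Equivalently, the energies $\int_{-\infty}^t u^Ty$ supplied to the two systems agree within the factor $1\pm\varepsilon$, for every input and every $t$. Let $E_r(\Phi)$ be the infimum of $\varepsilon$ over strictly passive systems of order at most $r$.

Kumar and Belur [1] studied interlacing of poles, zeros and spectral zeros in symmetric MIMO systems, and left two directions open. One is to relate these quantities to the positive real singular values $\sigma_1\ge\sigma_2\ge\cdots$. The other is to find how far model reduction extends from SISO ZIP systems to symmetric MIMO systems. We take up both, and then show that SISO ZIP systems determine the worst-case error for *all* strictly passive MIMO systems.

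### 1.1 Background and related work

Positive real balanced truncation is due to Desai and Pal [2]. Green [3] proved that it approximates the spectral factor with relative error at most
$$\prod_{i>r}\frac{1+\sigma_i}{1-\sigma_i}-1. \tag{2}$$
Related bounds are in [4], [5]. When small, they all have the size of $\sum_{i>r}\sigma_i$. The general lower bound is only $\sigma_{r+1}$.

For the *absolute* error of SISO systems, theorems of Peller [6] and Pekarskii [7] improve the sum of Hankel singular values by a factor of order $r$. Deducing (1) from an absolute bound costs the factor $\sup\Phi/\inf\Phi$, which can be exponentially large in $\sum\sigma_i$. We know of no earlier result that gains the factor $r$ in relative error with a uniform constant, even for $m=1$.

Symmetric SISO systems attain the absolute error bound of balanced truncation [8]; see [9], [10] for extensions. Those results concern one method, whereas our lower bound concerns every reduced model.

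### 1.2 RC networks and dynamic range: example

Consider the RC impedance with poles $p_i=-2^i$ and zeros $z_i=1.02\,p_i$, for $1\le i\le1000$. Its Popov function varies by the factor $1.02^{1000}\approx4\cdot10^8$. An absolute error that is negligible at low frequency can therefore destroy passivity at high frequency. Theorem 3.3 gives an RC network of order at most $98$ with relative error below $10\%$ at all frequencies.

### 1.3 Contributions of the paper

All systems are stable and strictly passive.

- For every MIMO system and every $r\ge1$, we have $E_r\le\frac cr\sum_{i>r/2}\sigma_i$ with $c$ absolute: Theorem 5.2. The same bound holds in the setting of (2), for square biproper minimum phase systems: Theorem 5.4.
- Any MIMO system can be reduced to order $2r$ with at most a constant times the optimal order-$r$ error of any SISO ZIP system that has the same $\sigma_i$: Corollary 5.3.
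- For symmetric systems, $\sum\operatorname{artanh}\sigma_i$ is determined by the poles and zeros: Lemma 3.1. This sum gives a sharp bound for structure-preserving reduction: Theorem 3.3.

### 1.4 Organization of the paper

Section 2 collects preliminaries and Section 3 treats symmetric systems. Section 4 develops the tools for general systems, and Section 5 proves the main results. Section 6 has examples, and Section 7 concludes.

## 2. Preliminaries

### 2.1 Popov functions

Systems are real, proper and minimally realized. *Stable* means that all poles lie in $\operatorname{Re}s<0$, and *antistable* that all lie in $\operatorname{Re}s>0$. *Degree* means McMillan degree. A stable system is *strictly passive* if $\Phi>0$ on $\mathbb R\cup\{\infty\}$.

Conversely, let $\Psi$ be rational and positive definite on $\mathbb R\cup\{\infty\}$, with $\Psi(-\omega)=\overline{\Psi(\omega)}$. By partial fractions, $\Psi$ is the Popov function of a strictly passive system of order $\frac12\deg\Psi$. We call this number the order of $\Psi$.

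We use three standard facts about real proper rational matrices without imaginary poles.

- **(F1)** [11] A Popov function of order $n$ factors as $W^*W=VV^*$, with $W^{\pm1},V^{\pm1}$ stable of degree $n$.
- **(F2)** [11] If $\Xi+\Xi^*>0$ on the extended imaginary axis, then $\Xi=\Xi_aR$ with $\Xi_a^{\pm1}$ antistable and $R^{\pm1}$ stable.
- **(F3)** [12] If the stable part of $U$ has Hankel singular values $s_1\ge s_2\ge\cdots$, there is a $Q$ whose stable part has degree at most $k$, with $\|U-Q\|_\infty\le s_{k+1}$. If $U$ is stable and $k=0$, one can take $\deg Q\le\deg U$.

### 2.2 Positive real singular values

Let $K_{\min},K_{\max}$ be the extremal solutions of
$$A^TK+KA+(KB-C^T)(D+D^T)^{-1}(B^TK-C)=0. \tag{3}$$
The $\sigma_i=\sigma_i(\Phi)$ are the square roots of the eigenvalues of $K_{\max}^{-1}K_{\min}$. We list them in *decreasing* order and pad with zeros.

Let $\Phi$ act on $L_2(\mathbb R)$ by convolution, and put $\|u\|_\Phi^2=\langle\Phi u,u\rangle$. Write $u_-$ for inputs supported in the past and $u_+$ for inputs supported in the future. By the energy interpretation of the extremal solutions [1, Sec. 3]:

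- $x^TK_{\max}x$ is the least $\|u_-\|_\Phi^2$ that reaches $x$;
- $x^TK_{\min}x=\sup_{u_+}|\langle Ce^{At}x,u_+\rangle|^2/\|u_+\|_\Phi^2$.

Hence the $\sigma_i$ are the singular values of the form $\langle\Phi u_-,u_+\rangle$ in the norms $\|\cdot\|_\Phi$. In other words, with respect to future and past,
$$\Phi=\begin{bmatrix}T_+&\Gamma\\ \Gamma^*&T_-\end{bmatrix},\qquad \Gamma=T_+^{1/2}\Big(\sum_i\sigma_i\varphi_i\psi_i^*\Big)T_-^{1/2}, \tag{4}$$
where $(\varphi_i)$ and $(\psi_i)$ are orthonormal and $\Gamma$ is the Hankel operator of $G$. Strict passivity gives $\sigma_1<1$.

**Lemma 2.1.** *(a) $\sigma_{r+1}\le E_r\le1$. (b) If $R^{\pm1}$ are stable of degree at most $k$, then $\sigma_{i+k}(R^{-*}\Phi R^{-1})\le\sigma_i(\Phi)$.*

*Proof.* (a) Suppose $\Psi$ has order at most $r$ and satisfies (1). Its Hankel operator vanishes on a subspace of codimension at most $r$. On that subspace,
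$$|\langle\Phi u_-,u_+\rangle|=|\langle(\Phi-\Psi)u_-,u_+\rangle|\le\varepsilon\|u_-\|_\Phi\|u_+\|_\Phi .$$
A small constant $\Psi$ gives $E_r\le1$.

(b) Multiplication by $R^{-1}$ is an isometry from the new norm to $\|\cdot\|_\Phi$. It maps the future onto itself, and it maps a subspace of the past of codimension at most $k$ into the past. Apply the min-max principle. ∎

### 2.3 Notation

We write $a\lesssim b$ if $a\le cb$ with $c$ absolute. For $N>0$, put $\|X\|_{p,N}=\|N^{-1/2}XN^{-1/2}\|_p$, where $p=1,2,\infty$ denote the trace, Frobenius and operator norms.

Matrices $N,N'$ are *within a factor* $\kappa$ if $N\le\kappa N'$ and $N'\le\kappa N$. The corresponding norms are then within the factor $\kappa$ too.

A Hermitian $X$ splits *relative to $N$* as $X^+-X^-$, by taking the positive and negative parts of $N^{-1/2}XN^{-1/2}$. Thus $\|X\|_{1,N}=\operatorname{tr}N^{-1}(X^++X^-)$.

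## 3. Symmetric state-space systems

In this section the system is strictly passive with $A=A^T$, $D=D^T$ and $C=\pm B^T$. This class contains every strictly passive SISO ZIP system [1, Sec. 2]. Let $p_i,z_i,\mu_i$ be the poles, zeros and stable spectral zeros. Put $A_p=-A$, $A_z=-(A-BD^{-1}C)$ and
$$L=\tfrac12\Big|\sum_i\log\frac{z_i}{p_i}\Big|=\Big|\sum_i\log\frac{\mu_i}{p_i}\Big| .$$
The two expressions agree because the $\mu_i^2$ are the eigenvalues of $A_zA_p$ [1, Sec. 5].

**Lemma 3.1.** *If $C=B^T$, the numbers $(1+\sigma_i)/(1-\sigma_i)$, $i\le n$, are the eigenvalues of*
$$X=A_p^{-1/2}\big(A_p^{1/2}A_zA_p^{1/2}\big)^{1/2}A_p^{-1/2}.$$
*If $C=-B^T$, they are the eigenvalues of $X^{-1}$. In both cases $L=2\sum_i\operatorname{artanh}\sigma_i$.*

*Proof.* By [1, Sec. 3], $K_{\max}=K_{\min}^{-1}$. So $K=K_{\min}$ has eigenvalues $\sigma_i$. For $C=\pm B^T$, equation (3) rearranges to
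$$(I\pm K)A_p(I\pm K)=(I\mp K)A_z(I\mp K).$$
Thus $(I\pm K)(I\mp K)^{-1}$ is the unique positive definite solution of $XA_pX=A_z$, which is the stated matrix geometric mean. Taking determinants gives the last claim. ∎

The lower bound needs a determinant formula for even Popov functions. Such a function commutes with time reversal. It acts on even and on odd signals, each identified with $L_2(0,\infty)$, as $T+H$ and $T-H$ respectively. Here $T=T_+$, and $H$ has kernel $g(t+\tau)$, with $g$ the impulse response. Identities of the following kind are known for Toeplitz plus Hankel operators [13].

**Lemma 3.2.** *If $\Psi$ is an even Popov function, then*
$$\log\det\big[(T-H)^{-1}(T+H)\big]=\tfrac12\log\frac{\det\Psi(0)}{\det\Psi(\infty)}.$$

*Proof.* The maps $f\mapsto T(f)\pm H(f)$ are multiplicative on even rational matrix functions. Along $\Psi_t=(1-t)I+t\Psi$, the derivative of the left side is therefore $2\operatorname{tr}H(f)$, where $f=\dot\Psi_t\Psi_t^{-1}$. If $\gamma$ is the even convolution kernel of $f-f(\infty)$, then
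$$\operatorname{tr}H(f)=\int_0^\infty\operatorname{tr}\gamma(2\tau)\,d\tau=\tfrac14\operatorname{tr}\,[f(0)-f(\infty)].$$
So both sides have the same derivative, and both vanish at $t=0$. ∎

**Theorem 3.3.** *For a strictly passive symmetric system with $m$ ports and every $r\ge0$,*
$$\frac{2}{2r+m}\sum_{i>r}\operatorname{artanh}\sigma_i\ \le\ \operatorname{artanh}E_r\ \le\ \frac{L}{r+1}. \tag{5}$$
*The upper bound is met by a symmetric reduced model whose poles are among those of $G$. For every $r$ and every $L>0$, it is an equality for some symmetric system.*

*Proof.* We take $C=B^T$ and indicate the changes for $C=-B^T$.

*Lower bound.* Let $\Psi$ have order at most $r$ and satisfy (1) with $\varepsilon<1$. Put $\kappa=(1+\varepsilon)/(1-\varepsilon)$. Since $\Phi$ is even, $\Psi_e(\omega)=\frac12(\Psi(\omega)+\Psi(-\omega))$ also satisfies (1).

The operator $H(\Psi_e)$ is the Hermitian part of an operator of rank at most $r$. So it has at most $r$ positive eigenvalues, and the pencil $(T+H,T-H)$ of $\Psi_e$ has at most $r$ eigenvalues above $1$.

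For $\Phi$ we have $H\ge0$, so its pencil has eigenvalues $\lambda_i=(1+\sigma_i)/(1-\sigma_i)$. By min-max, the $i$-th eigenvalue above $1$ for $\Psi_e$ is at most $\kappa\lambda_i$. Applying Lemma 3.2 to both functions gives
$$\sum_i\log\lambda_i\le\frac m2\log\kappa+\frac12\log\frac{\det\Psi_e(0)}{\det\Psi_e(\infty)}\le\Big(\frac m2+r\Big)\log\kappa+\sum_{i\le r}\log\lambda_i .$$
This is the left inequality. For $C=-B^T$, exchange $T+H$ and $T-H$.

*Upper bound.* Order the poles so that $|p_1|\ge\dots\ge|p_n|$, and write
$$G(s)=M_0+\sum_{i=1}^n(M_i-M_{i-1})\frac{|p_i|}{s+|p_i|}. \tag{6}$$
Here $M_0=D$, $M_n=G(0)$, and each increment is positive semidefinite of rank one. Also $\det M_n/\det M_0=e^{2L}$. Summation by parts gives $\Phi=\sum_iw_i(\omega)M_i$, with scalars $w_i\ge0$ that depend only on the poles.

Put $\kappa=e^{2L/(r+1)}$. Starting from $\tilde M_0=M_0$, we construct matrices with $\tilde M_i\le M_i\le\kappa\tilde M_i$. By eigenvalue interlacing under a rank one update, the pencil $(M_i,\tilde M_{i-1})$ has at most one eigenvalue above $\kappa$.

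- If there is none, put $\tilde M_i=\tilde M_{i-1}$.
- Otherwise diagonalize the pair by congruence, and raise the corresponding entry of $\tilde M_{i-1}$ to that of $M_i$.

Each change has rank one and multiplies the determinant by more than $\kappa$. So there are at most $r$ changes. Using $\tilde M_i$ in (6) gives a symmetric system of order at most $r$ with $\tilde\Phi\le\Phi\le\kappa\tilde\Phi$. After scaling, its relative error is at most $(\kappa-1)/(\kappa+1)=\tanh(L/(r+1))$.

For $C=-B^T$, the $M_i$ decrease to $G(0)>0$. One lowers entries instead, maintaining $M_i\le\tilde M_i\le\kappa M_i$.

*Equality.* Take $G=\frac{s+\kappa}{s+1}I_{r+1}$. If $G_r$ has order at most $r$, then $G_r(0)-G_r(\infty)$ has a null vector $v\neq0$. Thus $v^T\Psi(0)v=v^T\Psi(\infty)v$, whereas $\Phi(0)=\kappa\Phi(\infty)$. So (1) forces $\varepsilon\ge(\kappa-1)/(\kappa+1)$. ∎

## 4. Multiscale sequences of positive definite matrices

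A general system has no expansion like (6). We replace the chain $(M_i)$ by a family of matrices indexed by frequency and scale.

The *nodes* of level $i\ge0$ are $\omega_{ik}=2^{-i}k$, $k\in\mathbb Z$. The *cells* are the closed intervals between consecutive nodes. For a scalar function $f$, put $f_{ik}(\omega)=f(2^i\omega-k)$. Let $\Lambda(\omega)=\max(1-|\omega|,0)$.

**Definition 4.1.** A *multiscale sequence* is a pointwise convergent sequence $N_0,N_1,\dots$ of positive definite matrix functions on $\mathbb R$, where $N_i$ is affine on each cell of level $i$. Put $N_{ik}=N_i(\omega_{ik})$. The *increments* are
$$X_{ik}=N_{ik}-N_{i-1}(\omega_{ik})\quad(i\ge1),\qquad\text{so that}\quad N_i-N_{i-1}=\sum_kX_{ik}\Lambda_{ik}.$$
The sequence has *type* $(\eta,M)$ if, for all $i\ge 1$ and $k$,
$$\|N_{0k}-I\|_{\infty,N_{0k}}\le\eta/2,\qquad\|X_{ik}\|_{\infty,N_{ik}}\le\eta,\qquad\sum_{i,k}\|X_{ik}\|_{1,N_{ik}}\le M.$$

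We first obtain such a sequence from $\Phi$. We then perturb it so that its increments have small total rank, and nearly cancel those increments by a rational congruence.

### 4.1 From singular values to a multiscale sequence

The next lemma is a weighted form of the trace class estimate for Hankel operators [6], [14]. The use of $\log\det$ to control a matrix weight follows Treil and Volberg [15].

**Lemma 4.2.** *There is an absolute constant $c_1$ with the following property. If $\Phi(\infty)=I$ and $0<\sigma_1\le\frac12$, then, after a scaling of frequency, $\Phi$ is the limit of a sequence of type $(c_1\sigma_1,\,c_1\sum\sigma_i)$.*

*Proof.* For $z=x+jy$ with $x>0$, let $P(z)=G(z)+G(z)^*$. This is the Poisson extension of $\Phi$. Double integrals below are over $x>0$.

*Step 1: $P$ varies slowly.* The inputs $u_+=ae^{-\bar zt}$ and $u_-=be^{zt}$ satisfy
$$\|u_+\|^2_\Phi=\frac{a^*Pa}{2x},\qquad\|u_-\|_\Phi^2=\frac{b^*Pb}{2x},\qquad\langle\Phi u_-,u_+\rangle=-a^*G'(z)b. \tag{7}$$
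Hence $2x\|G'\|_{\infty,P}\le\sigma_1$, and every unit directional derivative of $P$ has $\|\cdot\|_{\infty,P}$ norm at most $\sigma_1/x$. Integrating along any path from $z$ to $z'$ shows that
$$P(z)\text{ and }P(z')\text{ are within a factor }\exp\Big(\sigma_1\int|dz|/x\Big). \tag{8}$$

*Step 2: a quadratic estimate.* Since $P$ is harmonic, $-\Delta\log\det P=\|P_x\|_{2,P}^2+\|P_y\|_{2,P}^2$. Let $\Gamma_\sharp$ be the upper right block of the operator $\Phi^{-1}$. Inverting (4) gives
$$\Gamma_\sharp=-T_+^{-1/2}\Big(\sum_i\frac{\sigma_i}{1-\sigma_i^2}\varphi_i\psi_i^*\Big)T_-^{-1/2}.$$
The function $G'$ is $O(|z|^{-2})$ and has impulse response $-tg(t)$. So the divergence theorem and Parseval's formula give
$$\iint\|P_x\|_{2,P}^2\le2\operatorname{Re}\int\operatorname{tr}\big(\Phi^{-1}G'(j\omega)\big)d\omega=-4\pi\operatorname{Re}\operatorname{tr}(\Gamma_\sharp^*\Gamma)=4\pi\sum_i\frac{\sigma_i^2}{1-\sigma_i^2}. \tag{9}$$

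*Step 3: a trace norm estimate.* Define the harmonic vector functions
$$F_i(z)=\int_0^\infty(T_+^{1/2}\varphi_i)(t)e^{-zt}dt,\qquad\tilde F_i(z)=\int_0^\infty(T_-^{1/2}\psi_i)(-t)e^{-\bar zt}dt .$$
They are stable and strictly proper in $z$ and $\bar z$ respectively, because the signals lie in the ranges of $\Gamma$ and $\Gamma^*$. Integrating the kernel $g(t+\tau)$ of (4) against $t\tau e^{-z(t+\tau)}$ gives
$$G'''=-6\sum_i\sigma_i\,(\partial_xF_i)(\partial_x\tilde F_i)^*. \tag{10}$$

For harmonic $F$, direct differentiation gives
$$\Delta(F^*P^{-1}F)=2\sum_{\partial\in\{\partial_x,\partial_y\}}\big|P^{-1/2}(\partial F-(\partial P)P^{-1}F)\big|^2 .$$
Apply Green's formula $\iint x\,\Delta v=\int v(j\omega)d\omega$, and evaluate the boundary term using the inverse of (4). This yields
$$\iint x\,\big|P^{-1/2}(\partial_xF_i-P_xP^{-1}F_i)\big|^2\le\frac12\int F_i^*\Phi^{-1}F_i\,d\omega=\frac{\pi}{1-\sigma_i^2}.$$
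Bessel's inequality and (7) give $\sum_iF_iF_i^*\le P/(2x)$. So by (9),
$$\sum_i\iint x\,|P^{-1/2}P_xP^{-1}F_i|^2\le\frac12\iint\|P_x\|^2_{2,P}\lesssim\sum_i\sigma_i^2 .$$
Together, these two estimates give
$$\sum_i\sigma_i\iint x|P^{-1/2}\partial_xF_i|^2\lesssim\sum_i\sigma_i .$$
The same argument applies to $\tilde F_i$. By (10) and Cauchy–Schwarz, $\iint x\|G'''\|_{1,P}\lesssim\sum\sigma_i$. Finally, write $G''(z)=-\int_0^\infty G'''(z+t)\,dt$ and use (8) to get
$$\iint\|G''\|_{1,P}\le\frac1{1-\sigma_1}\iint x\|G'''\|_{1,P}\lesssim\sum_i\sigma_i. \tag{11}$$

*Step 4: sampling.* Put $N=P-xP_x$ and $N_{ik}=N(2^{-i}(1+jk))$. By Step 1,
$$(1-\sigma_1)P\le N\le(1+\sigma_1)P.$$
With (8), this gives $\|X_{ik}\|_{\infty,N_{ik}}\lesssim\sigma_1$. Also $N_i\to\Phi$. Replacing $G(s)$ by $G(\lambda s)$ with $\lambda$ large gives the condition at level $0$.

Let $h=2^{-i}$. We have $N_x=-xP_{xx}$ and $N_{yy}=P_{yy}-xP_{xyy}$. So, in the fixed norm $\|\cdot\|_{1,N_{ik}}$,
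$$\|X_{ik}\|\lesssim\sup\big(h^2\|G''\|+h^3\|G'''\|\big),$$
where the supremum is over $[h,2h]\times[(k-1)h,(k+1)h]$. By Cauchy's formula and (8), this is at most a constant times the integral of $\|G''\|_{1,P}$ over $[h/2,3h]\times[(k-2)h,(k+2)h]$. These rectangles have bounded overlap, so (11) completes the proof. ∎

### 4.2 Reducing the rank of the increments

The greedy rule of Theorem 3.3 does not suffice here, because an error at one node is inherited by many finer nodes. We use a random rule that controls the expected inverse of the distance to a barrier. This idea comes from spectral sparsification [16] and its online version [17].

**Lemma 4.3.** *Let $N>0$ and $Y\ge0$ be fixed. Let $U$ be a random matrix with finitely many values such that*
$$0<U\le N,\qquad\mathbb E\,U^{-1}\le2N^{-1}. \tag{12}$$
*Then there is a random $S\ge0$ with finitely many values such that $U-Y+S$ satisfies (12) and $\mathbb E\operatorname{rank}S\le16\operatorname{tr}N^{-1}Y$.*

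*Proof.* By congruence, take $N=I$. By splitting $Y$ and iterating, take $Y=vv^*$ with $t=|v|^2\le1$. Write $[w]=ww^*$ and put
$$Z=U^{-1}-I,\qquad y=Zv,\qquad a=v^*Zv,\qquad q=t+a.$$
Condition (12) says that $Z\ge0$ and $\mathbb EZ\le I$. Given $Z$, define $U'=(I+Z')^{-1}$ as follows.

- With probability $\min(1,4q)$, put $Z'=Z-[y]/a\ge0$. If $a=0$, then $y=0$ and we put $Z'=Z$.
- Otherwise put $U'=U-[v]$, that is, $Z'=Z+[v+y]/(1-q)$.

In the first case $S=U'-U+[v]$ is positive semidefinite of rank at most two. In the second case $S=0$. So $\mathbb E\operatorname{rank}S\le8\,\mathbb Eq\le16t$.

Let $J=I-2[v]$. To prove $\mathbb EZ'\le I$, it suffices to show
$$\mathbb E(Z'-I\mid Z)\le J(Z-I)J. \tag{13}$$
If $4q\ge1$, this follows from $J^2\le I$ and $JZJ-Z'=[y-2av]/a$, read as $0$ when $a=0$.

If $4q<1$, then $(1-4q)/(1-q)\le1-3q$ and $q\ge a$. Therefore
$$\mathbb E(Z'\mid Z)-Z\le(1-3q)[v+y]-4[y].$$
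Expanding $J(Z-I)J$, the right side of (13) minus the left side is at least
$$3[y-v]+3q[y+v]+4(a-t)[v]\ \ge\ 6q[v]-4t[v]\ \ge\ 0.\qquad∎$$

**Lemma 4.4.** *Let $(N_i)$ have type $(\eta,M)$ with $\eta\le\frac15$. There is a sequence $(\tilde N_i)$ of type $(4\eta,384M)$ such that $\tilde N_0=I$,*
$$(1-\eta)N_i\le\tilde N_i\le(1+\eta)N_i\quad\text{for all } i,$$
*and the ranks of its increments sum to at most $96M/\eta$.*

*Proof.* Split $X_{ik}$ and $N_{0k}-I$ relative to $N_{ik}$ and $N_{0k}$ respectively. For each sign we construct random functions $U_i^\pm$, affine on the cells of level $i$, which satisfy (12) at every node. Start with
$$U^\pm_{0k}=N_{0k}-(N_{0k}-I)^\pm/\eta\ \ge\ N_{0k}/2 .$$

Fix a sign and a node of level $i\ge1$, and write $N=N_{ik}$ and $X=X_{ik}$. Put
$$\hat N=N_{i-1}(\omega_{ik})+X^+=N+X^-,\qquad\hat U=U^\pm_{i-1}(\omega_{ik})+X^+ .$$
We claim that $(\hat U,\hat N)$ satisfies (12). The second part of (12) is equivalent to $\mathbb E\,NU^{-1}N\le2N$. At the one or two parent nodes, average the positive semidefinite matrices $\left[\begin{smallmatrix}U&N\\N&NU^{-1}N\end{smallmatrix}\right]$, and add $\left[\begin{smallmatrix}X^+&X^+\\X^+&X^+\end{smallmatrix}\right]$. Taking the Schur complement and then the expectation gives $\mathbb E\,\hat N\hat U^{-1}\hat N\le2\hat N$. The first part of (12) is clear.

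Apply Lemma 4.3 to $(\hat U,\hat N)$ with $Y=X^-+X^\pm/\eta$. This gives $U'=\hat U-Y+S\le N+S$. So $N^{-1}-U'^{-1}$ has at most $\operatorname{rank}S$ positive eigenvalues.

It remains to lower the barrier from $\hat N$ to $N$. We have
$$N^{-1}-U'^{-1}=(N^{-1}-\hat N^{-1})-(U'^{-1}-\hat N^{-1}).$$
Both brackets are positive semidefinite, so one congruence diagonalizes both. Let $\Theta$ be the positive part of the difference in that basis. Then
$$\operatorname{rank}\Theta\le\operatorname{rank}S,\qquad N^{-1}-U'^{-1}\le\Theta\le N^{-1}-\hat N^{-1}.$$
Define $U^\pm_{ik}=(U'^{-1}+\Theta)^{-1}$. This is at most $N$, and its expected inverse is at most $\hat N^{-1}+N^{-1}\le2N^{-1}$. So (12) holds at the new node.

The increment of $U^\pm$ at this node is $X-X^\pm/\eta$, plus a matrix of expected rank at most $32\operatorname{tr}N^{-1}Y$. Put
$$\tilde N_i=N_i+\eta(U_i^+-U_i^-).$$
Then $\tilde N_0=I$, and the two-sided bound holds. In each increment of $\tilde N$ the deterministic terms cancel, leaving expected rank at most $96\|X\|_{1,N}/\eta$. Hence some outcome has total rank at most $96M/\eta$. For that outcome only finitely many increments are nonzero.

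The two-sided bound shows that each increment has relative norm at most $(1+\eta)^2/(1-\eta)-1\le4\eta$. Multiplying by the total rank gives the bound $384M$. ∎

### 4.3 Cancelling the increments by a rational congruence

Let $f$ be continuous on a cell $\mathcal J$. Its *coefficients of depth* $0$ are its two endpoint values. For $a\ge1$, divide $\mathcal J$ into $2^{a-1}$ equal parts. The coefficients of depth $a$ are, for each part, the midpoint value minus the mean of the endpoint values. Let $[\![f]\!]_{\mathcal J}$ be the sum of the norms of all coefficients, with weight $2^{a/2}$ at depth $a$.

The coefficients of depth $a\ge1$ have total norm at most $2^{-a}|\mathcal J|\operatorname{Var}(f')$. So $[\![f]\!]_{\mathcal J}$ is bounded by a constant times the $C^2$ norm of $f$, after rescaling $\mathcal J$ to unit length. Put $w_n=(2+|n|)^{1/2}$.

**Lemma 4.5.** *For every $\theta>0$ there is a real rational function $\rho$ without real poles such that $\rho,\rho',\rho''$ are $O(\omega^{-4})$ and*
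$$\sum_nw_n[\![\Lambda-\rho]\!]_{[n,n+1]}\le\theta.$$

*Proof.* First replace $\Lambda$ by a mollification $f$ supported in $[-2,2]$. As the mollifier shrinks, each coefficient of $\Lambda-f$ tends to zero, while those of depth $a$ sum to $O(2^{-a})$ uniformly. By dominated convergence, the weighted sum for $\Lambda-f$ tends to zero.

Next, $(1+\omega^2)^2f$ is a smooth periodic function of $2\arctan\omega$. Approximate it in $C^2$ by a trigonometric polynomial, and divide by $(1+\omega^2)^2$. ∎

**Lemma 4.6.** *For every $\delta>0$ there are $d$ and $\eta_0>0$, depending only on $\delta$, with the following property. Let $(N_i)$ have type $(\eta,M)$ with $\eta\le\eta_0$ and $N_0=I$. Suppose its increments have total rank $K<\infty$, and let $N_\infty$ be its limit. Then there is a rational matrix $R(\omega)$ of degree at most $dK$, finite and invertible on $\mathbb R\cup\{\infty\}$, such that $R^*N_\infty R$ is the limit of a sequence of type $(\delta\eta,\delta M)$.*

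*Proof.* Take $\rho$ from Lemma 4.5, with $\theta$ a small absolute multiple of $\delta$. Below, $c_\rho$ denotes constants depending only on $\rho$, and $\eta_0$ is small in terms of them. Put $R_0=I$ and
$$Q_i=I-\tfrac12\sum_kN_{ik}^{-1}X_{ik}\,\rho_{ik},\qquad R_i=Q_iR_{i-1},\qquad Y_i=R_i^*N_iR_i .$$
The $R_i$ are eventually equal to one matrix $R$, with $R(\infty)=I$ and $\deg R\le K\deg\rho$. Also
$$Y_i-Y_{i-1}=R_{i-1}^*\big(Q_i^*N_iQ_i-N_{i-1}\big)R_{i-1}. \tag{14}$$

*Step 1: comparison of the $N_i$.* Pointwise, $N_i$ and $N_{i-1}$ are within a factor $e^{2\eta}$. If two matrices are within a factor $e^\lambda$ with $\lambda\le1$, their mean is within a factor $(1+e^\lambda)/2\le e^{3\lambda/4}$ of each. By induction on $i$, any two values of $N_i$ on a cell of level $i$ are within a factor $e^{16\eta}$.

To compare $N_{in}$ with $N_{ik}$, go back $\lceil\log_2(2+|n-k|)\rceil$ levels, stopping at level $0$ if it comes first. This shows that they are within a factor $(2+|n-k|)^{c\eta}$, with $c$ absolute. For small $\eta$ this factor is at most $w_{n-k}$, and it exceeds $1$ by $\lesssim\eta w_{n-k}$.

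*Step 2: one cell.* Fix $\mathcal J=[\omega_{in},\omega_{i,n+1}]$ and $p\in\{1,\infty\}$. The construction is covariant under a constant change of basis, so we may assume $N_{in}=I$. Let $|\cdot|_p$ be the rescaled $C^2(\mathcal J)$ norm built on $\|\cdot\|_p$. Put
$$b_{ik}=\|X_{ik}\|_{p,N_{ik}},\qquad\beta=\sum_k(2+|n-k|)^{-3}b_{ik}.$$
By Step 1,
$$\|X_{ik}\|_p,\ \|N_{ik}^{-1}X_{ik}\|_p\le w_{n-k}b_{ik},\qquad|N_iN_{ik}^{-1}-I|_\infty\lesssim\eta w_{n-k}.$$
Hence $q=Q_i-I$ satisfies $|q|_p\le c_\rho\beta$ and $|q|_\infty\le c_\rho\eta$. In particular, $Q_i$ is invertible. Now expand
$$Q_i^*N_iQ_i-N_{i-1}=\sum_kX_{ik}\Lambda_{ik}+N_iq+q^*N_i+q^*N_iq .$$
The preceding bounds give
$$Q_i^*N_iQ_i-N_{i-1}=\sum_kX_{ik}(\Lambda-\rho)_{ik}+\mathcal E,\qquad|\mathcal E|_p\le c_\rho\eta\beta. \tag{15}$$
The sum on the right has $|\cdot|_p$ norm at most $c_\rho\beta$, because each $\Lambda_{ik}$ is affine on $\mathcal J$.

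*Step 3: $R_{i-1}$ is nearly constant on the cell.* The logarithmic derivative $\Omega_i=R_i'R_i^{-1}$ satisfies
$$\Omega_i=Q_i'Q_i^{-1}+Q_i\Omega_{i-1}Q_i^{-1}.$$
Let $\xi_i=\sup_\omega(2^{-i}\|\Omega_i\|+4^{-i}\|\Omega_i'\|)$, using at $\omega$ the operator norm of the inner product $N_i(\omega)$. The recursion and its derivative give
$$\xi_i\le c_\rho\eta+\tfrac12(1+c_\rho\eta)\xi_{i-1}.$$
Since $\xi_0=0$, we get $\xi_i\le c_\rho\eta$ for all $i$. Integrating over $\mathcal J$ yields
$$|R_{i-1}(\cdot)R_{i-1}(\omega_{in})^{-1}-I|_\infty\le c_\rho\eta. \tag{16}$$

By (15) and (16), freezing $R_{i-1}$ at $\omega_{in}$ in (14) adds only another error of the size of $\mathcal E$. Therefore, in the norm $\|\cdot\|_{p,Y_{i-1}(\omega_{in})}$,
$$[\![Y_i-Y_{i-1}]\!]_{\mathcal J}\le\sum_k\gamma_{n-k}b_{ik}, \tag{17}$$
where
$$\gamma_n=2w_n[\![\Lambda-\rho]\!]_{[n,n+1]}+c_\rho\eta(2+|n|)^{-3},\qquad\sum_n\gamma_n\le3\theta .$$

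The same estimates show that $Y_i$ and $Y_{i-1}$ are pointwise within a factor $1+c_\rho\eta\le2^{1/4}$. So are any two values of $Y_{i-1}$ on $\mathcal J$. Thus, for $\omega\in\mathcal J$ and $a\ge0$,
$$Y_{i+a}(\omega)\text{ and }Y_{i-1}(\omega_{in})\text{ are within a factor }2^{(a+2)/4}. \tag{18}$$

*Step 4: the new sequence.* Let $\bar N_l$ be the piecewise affine interpolant of $Y_l$ at the nodes of level $l$. Then $\bar N_0=I$ and $\bar N_l\to R^*N_\infty R$.

Write $Y_l=I+\sum_{i=1}^l(Y_i-Y_{i-1})$. An increment of $\bar N$ at level $l$ is then a sum over $i\le l$ of at most one coefficient of $Y_i-Y_{i-1}$, of depth $l-i$. No coefficient is used twice.

By (17) and (18) with $p=1$, the relative trace norms of the increments sum to $\lesssim\theta M$. With $p=\infty$, each increment has relative norm $\lesssim\theta\eta\sum_a2^{-a/4}$. The choice of $\theta$ completes the proof. ∎

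## 5. Relative error reduction of general MIMO systems

We now alternate Lemmas 4.4 and 4.6. A congruence leaves relative errors unchanged, which is why the dynamic range of $\Phi$ never enters.

**Lemma 5.1.** *For every strictly passive system and every $\ell\ge0$,*
$$E_\ell\lesssim\sigma_1+\frac1{\ell+1}\sum_i\sigma_i .$$

*Proof.* Let $\eta$ be a large absolute multiple of the right side. If $\eta=0$, then $\Phi$ is constant. Since $E_\ell\le1$, we may also assume that $\eta$ is smaller than any fixed absolute constant. Normalize $\Phi(\infty)=I$ and scale the frequency. By Lemma 4.2, $\Phi^{(0)}=\Phi$ is the limit of a sequence of type $(\eta,M)$, where $M=c_1\sum\sigma_i$.

Suppose $\Phi^{(t)}$ is the limit of a sequence of type $(2^{-t}\eta,4^{-t}M)$. Lemma 4.4 gives a function $\tilde\Phi^{(t)}$ with relative error at most $2^{-t}\eta$, whose increments have total rank at most $96\cdot2^{-t}M/\eta$. Lemma 4.6, with $\delta=1/1536$, then gives $R^{(t)}$ such that
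$$\Phi^{(t+1)}=R^{(t)*}\tilde\Phi^{(t)}R^{(t)}$$
is the limit of a sequence of type $(2^{-t-1}\eta,4^{-t-1}M)$.

After finitely many steps the rank bound is below one, and then $\tilde\Phi^{(t)}=I$. The product $R=R^{(0)}\cdots R^{(t-1)}$ has degree at most $192\,dM/\eta$. The function $\Psi=(RR^*)^{-1}$ satisfies
$$\prod_{t\ge0}(1-2^{-t}\eta)\,\Phi\le\Psi\le\prod_{t\ge0}(1+2^{-t}\eta)\,\Phi .$$
So does $\frac12\big(\Psi(\omega)+\overline{\Psi(-\omega)}\big)$, which is the Popov function of a real system. Its relative error is at most $3\eta$. Its order is at most $384\,dM/\eta$, which is less than $\ell+1$ by the choice of $\eta$. ∎

It remains to remove the large singular values. For this we use Hankel norm approximation of the phase function, following Glover [5].

**Theorem 5.2.** *There is an absolute constant $c$ such that every strictly passive MIMO system satisfies, for all $k,\ell\ge0$,*
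$$E_{k+\ell}\le c\Big(\sigma_{k+1}+\frac{k\sigma_{k+1}+\sum_{i>k}\sigma_i}{\ell+1}\Big), \tag{19}$$
*and, for all $r\ge1$,*
$$E_r\le\frac cr\sum_{i>r/2}\sigma_i. \tag{20}$$

*Proof.* Take $W,V$ from (F1). The maps $u_+\mapsto Wu_+$ and $u_-\mapsto V^*u_-$ are bijections of the future and the past respectively, and they carry $\|\cdot\|_\Phi$ to the $L_2$ norm. So the $\sigma_i$ are the Hankel singular values of the stable part of $U=W^{-*}\Phi V^{-*}$.

Take $Q$ from (F3) and put $\Xi=W^*QV^*$. At every frequency,
$$\|\Phi-\Xi\|_{\infty,\Phi}\le\sigma_{k+1}<1. \tag{21}$$
So (F2) applies and gives $\Xi=\Xi_aR$. In $R=\Xi_a^{-1}W^*QV^*$, only $Q$ has poles in the left half plane. Since $R$ is stable, $\deg R\le k$.

Put $\Phi'=R^{-*}\Phi R^{-1}$. The function $R^{-*}\Xi R^{-1}=R^{-*}\Xi_a$ is antistable, so it maps the past into itself. Hence (21) gives $\sigma_1(\Phi')\le\sigma_{k+1}$. Together with Lemma 2.1(b), this yields
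$$\sum_i\sigma_i(\Phi')\le2k\sigma_{k+1}+\sum_{i>k}\sigma_i .$$
Lemma 5.1 gives an approximation $\Psi'$ of $\Phi'$ of order at most $\ell$. Then $R^*\Psi'R$ has order at most $k+\ell$ and approximates $\Phi$ with the same relative error. This proves (19).

For (20), take $k=\lfloor3r/4\rfloor$ and $\ell=\lfloor r/8\rfloor$. More than $r/4$ indices satisfy $r/2<i\le k+1$, so $\sigma_{k+1}\le\frac4r\sum_{i>r/2}\sigma_i$. Now (19) gives (20), with a model of order at most $7r/8$. ∎

The sum in (20) cannot start at $r+1$. Indeed, a system of order $r+1$ has $E_r\ge\sigma_{r+1}$.

**Corollary 5.3.** *Let $\Phi$ belong to any strictly passive MIMO system. Let $\Phi_Z$ belong to any strictly passive SISO ZIP system with the same positive real singular values. Then, for $r\ge1$,*
$$E_{2r}(\Phi)\ \lesssim\ \min\Big(1,\frac1r\sum_{i>r}\sigma_i\Big)\ \lesssim\ E_r(\Phi_Z).$$

*Proof.* The first inequality follows from (20) and $E_{2r}\le1$. For the second, (5) with $m=1$ gives $E_r(\Phi_Z)\ge\tanh\big(\frac2{2r+1}\sum_{i>r}\sigma_i\big)$. ∎

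The classical bound (2) also controls the phase of the spectral factor. The improved bound holds in this sense too.

**Theorem 5.4.** *Let $W$ be square, with $W$ and $W^{-1}$ proper and stable, and let $\sigma_i=\sigma_i(W^*W)$. For every $r\ge1$ there is a stable $W_r$ of degree at most $r$ with*
$$\|(W-W_r)W^{-1}\|_\infty\lesssim\frac1r\sum_{i>r/2}\sigma_i .$$

*Proof.* Call the right side $\tau$. We may assume that $\tau$ is small, since otherwise $W_r=0$ suffices. The proof of (20) and (F1) give $W_1$ of degree at most $7r/8$, with $W_1^{\pm1}$ stable, such that $W_1^*W_1$ approximates $W^*W$ with relative error $\lesssim\tau$.

Put $F=WW_1^{-1}$ and $\Phi'=F^*F$. Then $\|F^{\pm1}\|_\infty\le2$. By Lemma 2.1, $\sigma_1(\Phi')\lesssim\tau$ and $\sum_i\sigma_i(\Phi')\lesssim r\tau$. Since $F=F^{-*}\Phi'$ with $F^{-*}$ antistable, the Hankel singular values of $F$ are $\lesssim\sigma_i(\Phi')$.

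Consider the Popov function
$$\begin{bmatrix}I&F/4\\F^*/4&I\end{bmatrix}.$$
It lies between $\frac12I$ and $\frac32I$, so its positive real singular values are also $\lesssim\sigma_i(\Phi')$. Apply Lemma 5.1 to it with $\ell=\lfloor r/16\rfloor$. The upper right block of the approximation gives a rational $\hat F$ of degree at most $r/8$ with $\|F-\hat F\|_\infty\lesssim\tau$.

Since $F$ is stable, the antistable part of $\hat F$ has Hankel norm $\lesssim\tau$. By (F3) with $k=0$ and $s$ replaced by $-s$, this part is within $\lesssim\tau$ of a stable function of no larger degree. So we may take $\hat F$ stable.

Put $W_r=\hat FW_1$. It has degree at most $r$, and $(W-W_r)W^{-1}=(F-\hat F)F^{-1}$. ∎

## 6. Examples

**Example 6.1 (Prescribed singular values).** Given $1>\sigma_1>\dots>\sigma_n>0$, take the Cauchy-type balanced form
$$A_{ik}=-\frac1{\sigma_i+\sigma_k},\qquad B_i=C_i=\frac1{1-\sigma_i},\qquad D=\tfrac12 .$$
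Then $A<0$, and $K=\operatorname{diag}(\sigma_i)$ solves (3). So the matrix $X$ of Lemma 3.1 equals $(I+K)(I-K)^{-1}>I$.

An eigenvector of $A$ orthogonal to $B$ would be a common eigenvector of $A_p$ and $A_z$ with equal eigenvalues, and would therefore be fixed by $X$. This is impossible, so the realization is minimal. Hence this is a ZIP system with the given singular values. By Corollary 5.3, the bound (20), capped at one, is sharp for every such list, up to the constant and the doubling of the order.

**Example 6.2 (Comparison with balanced truncation).** In Example 6.1, take $\sigma_i=1/(i+1)$ and $n=10^4$. Positive real balanced truncation keeps the leading $r$ states. By Lemma 3.1, it multiplies $\Phi(0)$ by
$$\prod_{i>r}\Big(\frac{1-\sigma_i}{1+\sigma_i}\Big)^2=\Big(\frac{(r+1)(r+2)}{(n+1)(n+2)}\Big)^2 .$$
For a relative error of $10\%$, the orders are as follows.

| Reduced model | Order |
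|---|---|
| Positive real balanced truncation | more than 9700 |
| Symmetric model of Theorem 3.3 | at most 176 |
| Any strictly passive model, by (5) | at least 52 |

For general $n$, Theorem 5.2 shows that order $O(\varepsilon^{-1}\log n)$ gives relative error $\varepsilon$ for *every* strictly passive system with these singular values. This includes nonreciprocal multiports with complex poles. The bound (2) guarantees a fixed error only at an order proportional to $n$.

## 7. Concluding remarks

The relative error in reducing a strictly passive MIMO system is controlled by the tail sum of its positive real singular values divided by the order (Theorems 5.2 and 5.4). SISO ZIP systems are extremal, up to an absolute constant and a factor two in the order (Corollary 5.3). For symmetric systems, the poles and zeros alone give a sharp structure-preserving bound (Theorem 3.3).

The general results are existence theorems. Their constant is large and has not been computed, and we make no claim about the numerical cost of the construction. A natural next question is whether
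$$\operatorname{artanh}E_r\le\frac2{r+1}\sum_i\operatorname{artanh}\sigma_i,$$
proved here for symmetric systems, holds with the same constant for all strictly passive systems.
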